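# Exact Decentralized Convex Optimization in IoT Wireless Networks Under Any Fair Broadcast Order

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper studies the minimization of a sum of convex functions over a fixed, connected, undirected network with reliable local broadcasts and exact subgradients. Zhao proved almost sure convergence of a broadcast method under equal-rate random clocks, bounded subgradients, a bounded constraint set, and a summability condition on the step sizes. We give a new algorithm with the same conclusion whenever a minimizer exists and every node wakes infinitely often. The order may be chosen by an adversary who sees the past but not the coming random draws. A waking node evaluates one subgradient and broadcasts two vectors and a scalar, with no step-size schedule or counter. Two variants also have rates, provided the nodes can evaluate their objectives and know a ball that contains a minimizer. The running averages of the first have expected error $O(1/\sqrt k)$ after $k$ independent, identically distributed wake-ups. The second exchanges round numbers, and its averages have error $O(1/\sqrt S)$ after $S$ sweeps of the nodes in any order. The estimates of both variants still converge, and the exponent $1/2$ is optimal among dimension-free bounds.

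**INDEX TERMS** Asynchronous algorithms, broadcast, convex feasibility, decentralized optimization, Internet of Things.

## I. INTRODUCTION

Devices in the Internet of Things (IoT) often have to fit one model to data that must stay where it was recorded. Wireless broadcast suits this task, because one transmission reaches all neighbors of a device. Zhao [1] proposed a broadcast method, Fast Decentralized Data Analytics (FDDA), and proved that all nodes converge almost surely to the same optimal model [1, Theorem 8]. That guarantee has four limitations.

a) *Regular clocks.* The waking node is drawn uniformly and independently at every iteration. Devices that sleep or harvest energy do not behave this way, and FDDA can miss the optimum under other orders (Section V-C).

b) *Boundedness.* The subgradients and the constraint set must be bounded. This excludes unconstrained least squares.

c) *Step sizes.* The two step sizes must satisfy $\sum_k\rho_{i,k}/(k\alpha_{i,k})<\infty$. The choice $\rho_{i,k}=\alpha_{i,k}$ suggested in [1] violates this condition.

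d) *Speed.* The theorem gives no rate.

We address these limitations by changing what the nodes compute. The optimality conditions are split into one convex constraint per node, and every update projects onto sets that contain the constraint of the waking node. Such an update never increases the distance to a solution of the whole system, whichever node makes it.

## II. RELATED WORK

Random broadcast was analyzed for consensus by Aysal *et al.* [2] and for convex optimization by Nedić [3], whose method FDDA extends. Almost sure convergence over random networks was later proved for subgradients of linear growth, under balance and joint connectivity conditions [4]. Randomized primal-dual methods [5], [6] need no bound on the subgradients. They assume independent, identically distributed (i.i.d.) activations and solve a proximal subproblem for each nonsmooth term.

A second line of work allows deterministic orders but bounds the time between activations or communications. Examples are asynchronous subgradient-push [7], asynchronous gradient tracking [8], block-iterative projective splitting [9], and a recent method for time-varying broadcast networks [10]. Dropping this bound leads to the totally asynchronous model [11], whose standard theory rests on maximum-norm contractions. In that model, Wu *et al.* [12] treat strongly convex problems and reach the fixed point of a constant-step method, which is generally not the exact minimizer.

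A synchronizer [13] can run any synchronous method under any fair order by holding each node until its neighbors catch up. Our basic algorithm has no rounds and never tests whether a neighbor has responded.

Regarding speed, averaged iterates attain the order $k^{-1/2}$ up to logarithms in [14]. Wu *et al.* [15] obtain $O(k^{-1/2})$ for the last iterate of a synchronous stochastic method with a known horizon. Methods with many local steps per message need only $O(1/\epsilon)$ communication rounds for accuracy $\epsilon$ [16]–[18]. These results bound the error and do not assert convergence to one point. The usual proofs of point convergence take square-summable steps. Then $\sum_{l\le k}\alpha_l=o(\sqrt k)$, so the standard error bound, of order $1/\sum_{l\le k}\alpha_l$, is never $O(k^{-1/2})$.

Our construction uses several known ideas. The closest is the projective splitting of Eckstein and Svaiter [19], which projects a primal-dual point onto a separating half-space. Its projection needs sums over all terms of the objective, also in the asynchronous form [9]. Our subgradient cuts are the affine pieces of Fitzpatrick's function [20]. The argument for projections in unrestricted order comes from [21], [22], and random sampling from a continuum of inequalities was studied by Polyak [23]. Our contribution to this framework is to distribute the duality gap through a scalar flow, so that each cut involves one node and takes one broadcast.

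The paper has three main results. To our knowledge, none follows from the asynchronous convergence theorems above.

1) Almost sure convergence to a common minimizer holds under every fair, nonanticipating order, with one subgradient per iteration and no boundedness or step-size condition (Theorem 6).

2) Given function values and a ball containing a minimizer, convergence is combined with the optimal order $k^{-1/2}$ under i.i.d. wake-ups of unknown, unequal rates (Theorem 7).

3) With round numbers added, the optimal order holds on every sample path and for every wake-up order, measured in sweeps (Theorem 8).

## III. PROBLEM FORMULATION

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $m\ge2$ nodes. Node $i$ has neighbor set $\mathcal N_i$, degree $d_i$, and a private convex function $F_i:\mathbb R^n\to\mathbb R$. The network must solve

$$\min_{x\in X}\ F(x):=\sum_{i=1}^mF_i(x),\tag{1}$$

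where $X$ is nonempty, closed and convex. We place the origin at a point of $X$. The optimal value is $F^*$, the solution set is $X^*$, and $P_X$ is the Euclidean projection. Node $i$ can evaluate a Borel selection $\tilde\nabla F_i(x)\in\partial F_i(x)$.

At iteration $k$ one node $i_k$ wakes, which we call a *tick*. It may then broadcast, and all its neighbors receive the message before the next iteration. The nodes do not know $k$. We divide the iterations into consecutive *sweeps*, each ending as soon as every node has ticked within it. A sweep may be arbitrarily long.

We use the following facts from [24]. A finite convex function is continuous. Its subdifferential is nonempty, monotone and bounded on bounded sets, and has a closed graph. If $x^*\in X^*$, there are $g_i\in\partial F_i(x^*)$ with

$$\Big\langle\sum_ig_i,\ y-x^*\Big\rangle\ge0\qquad\text{for all }y\in X.\tag{2}$$

## IV. ALGORITHM DESIGN

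Three requirements guide the design.

**Updating Fashion:** A node acts on the information it holds when it wakes.

**Communication Scheme:** All neighbors receive the same message, of about the size used by FDDA.

**Local Computation Complexity:** A tick takes a constant number of oracle calls and projections. As in FDDA, a node stores one vector per neighbor.

### A. LOCAL CUTS

Both ends of a link $\{i,j\}$ store the last model $v_{ij}=v_{ji}\in\mathbb R^n$ broadcast over it. Node $i$ also stores a multiplier $\lambda_i\in\mathbb R^n$ and a budget $t_i\in\mathbb R$. Its estimate and its disagreement are

$$x^i=P_X\Big[\frac1{d_i}\sum_{j\in\mathcal N_i}v_{ij}\Big],\qquad b_i=\Big(\sum_{j\in\mathcal N_i}\|v_{ij}-x^i\|^2\Big)^{1/2}.\tag{3}$$

A test point $y\in X$ defines a *cut*, with slope $g$ and violation $h$, in one of two ways:

$$g=\tilde\nabla F_i(y),\qquad h=\langle g,x^i-y\rangle+\langle\lambda_i,y\rangle-t_i,\tag{4}$$

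$$g=\tilde\nabla F_i(x^i),\qquad h=F_i(x^i)-F_i(y)+\langle\lambda_i,y\rangle-t_i.\tag{5}$$

With $h_+=\max\{h,0\}$, its depth $s$ and step $\gamma$ are

$$s=\frac{h_+}{\nu},\qquad\gamma=\frac{h_+}{\nu^2},\qquad\text{where }\nu^2=\frac{\|g\|^2}{d_i}+d_i\|y\|^2+d_i.\tag{6}$$

Node $i$ broadcasts $(x^i-\gamma g/d_i,\ \gamma y,\ \gamma)$. The variables then change as follows:

$$\begin{aligned}&v_{ij}\leftarrow x^i-\gamma g/d_i,\quad\lambda_j\leftarrow\lambda_j+\gamma y,\quad t_j\leftarrow t_j-\gamma\qquad(j\in\mathcal N_i),\\&\lambda_i\leftarrow\lambda_i-d_i\gamma y,\quad t_i\leftarrow t_i+d_i\gamma.\end{aligned}\tag{7}$$

**Algorithm 1** Broadcast Cuts (Rule A)

**Input:** $v_{ij}=0$, $\lambda_i=0$, $t_i=0$.

1. **whenever** a node $i$ ticks **do**
2. Compute $x^i$ from (3).
3. Draw a standard Gaussian $\xi\in\mathbb R^n$ and set the probe $y=P_X[x^i+\xi]$.
4. Form the cut (4) and its step (6).
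5. Broadcast; node $i$ and its neighbors apply (7).

### B. TWO VARIANTS WITH RATES

**Rule B.** Fix $R>0$ and let $X_R=\{x\in X:\|x\|\le R\}$. Node $i$ keeps a *tracker* $w_i\in X_R$ and a scalar $Q_i$, both initially zero. In line 4 it forms the cut (5) at the probe and at $w_i$, and uses the deeper one, preferring the probe in a tie. Before applying (7), it moves the tracker:

$$q=\tilde\nabla F_i(w_i)-\lambda_i,\qquad Q_i\leftarrow Q_i+\|q\|^2,\qquad w_i\leftarrow P_{X_R}\big[w_i-Rq/\sqrt{Q_i}\big].\tag{8}$$

The tracker stays in place if $Q_i=0$. Under Rule B every tick is called *regular*.

**Rule C.** Node $i$ also keeps a round number $r_i$, initially zero, and includes it in its broadcasts. A tick is regular if $r_i\le r_j$ for all $j\in\mathcal N_i$. On a regular tick, the node increments $r_i$ and follows Rule B. On any other tick it computes the same two cuts but leaves $w_i$ and $Q_i$ unchanged. It then executes line 5 only if $b_i^2+s^2\ge1/r_i$.

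The round numbers are those of a synchronizer [13]. Here they pace the tracker and the averaging, and they filter out small updates.

We write $x_k^i$ for the estimate (3) after iteration $k$. Under Rules B and C, $\hat x_k^i$ is the mean of the estimates computed in line 2 at the regular ticks of node $i$ so far. It is zero before the first such tick.

## V. INTERPRETATION OF THE PROPOSED ALGORITHM

### A. ALGORITHM INTERPRETATION

Update (7) preserves $\sum_i\lambda_i=0$ and $\sum_it_i=0$. Suppose that the nodes agree on $x\in X$ and that each satisfies

$$F_i(x)-F_i(y)+\langle\lambda_i,y\rangle\le t_i\qquad\text{for all }y\in X.$$

Summing over $i$ gives $F(x)\le F(y)$. Optimality is therefore certified by local convex inequalities, with no knowledge of $F^*$.

For the analysis, introduce flows $\phi_{ij}=-\phi_{ji}\in\mathbb R^n$ and $\psi_{ij}=-\psi_{ji}\in\mathbb R$, initially zero. When node $i$ applies (7), let

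$$\phi_{ij}\leftarrow\phi_{ij}-\gamma y,\qquad\psi_{ij}\leftarrow\psi_{ij}+\gamma\qquad(j\in\mathcal N_i).\tag{9}$$

Then $\lambda_i=\sum_{j\in\mathcal N_i}\phi_{ij}$ and $t_i=\sum_{j\in\mathcal N_i}\psi_{ij}$ at all times.

The *state* $z$ lists one triple $(v_{ij},\phi_{ij},\psi_{ij})$ per link, in a fixed orientation, and carries the Euclidean norm. Its value after iteration $k$ is $z_k$, with $z_0=0$. We regard $x^i,b_i,\lambda_i,t_i$ as functions of $z$. Put

$$\Phi_i(x,y)=\begin{cases}\max_{g\in\partial F_i(y)}\langle g,x-y\rangle&\text{under Rule A},\\F_i(x)-F_i(y)&\text{under Rules B and C}.\end{cases}$$

By convexity, the first expression is at most the second. The constraint set of node $i$ is

$$Z_i=\big\{z:\ b_i(z)=0,\ \ \Phi_i(x^i(z),y)+\langle\lambda_i(z),y\rangle\le t_i(z)\ \ \forall y\in X\big\},\tag{10}$$

and $Z=\bigcap_iZ_i$.

The budgets also explain why frequent ticks cause no bias. If $\Gamma_i$ is the sum of the steps applied by node $i$, then $t_i=\sum_{j\in\mathcal N_i}(\Gamma_i-\Gamma_j)$. Running ahead of its neighbors raises a node's budget, which lowers its next step, possibly to zero.

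### B. PARAMETER SETTINGS AND ASSUMPTIONS

Rule A has no parameter. Rules B and C have only the radius $R$.

**Assumption 1:** $X^*$ is nonempty.

**Assumption 2:** Almost surely every node ticks infinitely often. The Gaussian $\xi_k$ of iteration $k$ is independent of $(i_1,\dots,i_k,\xi_1,\dots,\xi_{k-1})$.

**Assumption 3** (for the rates only)**:** Some $x^*\in X^*$ has $\|x^*\|\le R$.

**Remark 1:** Assumption 2 covers the clocks of [1], every deterministic fair order, and orders chosen adaptively from the past. Some fairness is needed by any method, since a node that never wakes reveals nothing about its objective.

### C. A TOY EXAMPLE

FDDA does not tolerate every fair order. In FDDA, a receiver averages its estimate with the sender's. It then takes a projected step along its own subgradient with weight $\alpha$, and along stored neighbor subgradients with weight $\rho$. As in [1], let the averaging weight be $1/2$ and let $\alpha$ be the reciprocal of the receiver's update count. Allow any $0\le\rho\le\alpha$.

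Take two nodes, $X=[0,1]$, and $F_1(x)=F_2(x)=\mu x$ with $\mu=1/32$. Start both nodes at $1$. Let them tick in alternating bursts, where burst $c\ge1$ has length $2^c$.

Only the receiver moves during a burst. Its distance $\Delta_j$ from the sender after $j$ ticks of the burst satisfies $\Delta_j\le\Delta_{j-1}/2+2\mu/j$. Induction gives $\Delta_j\le4\mu$ throughout, and then $\Delta_j\le12\mu/j$. The successive senders' estimates thus move by at most $\sum_c12\mu2^{-c}=12\mu$ in total. Every estimate stays at or above $1-16\mu=1/2$, although the minimizer is $0$.

## VI. CONVERGENCE ANALYSIS

We first establish five lemmas. The main results are Theorems 6–8.

**Lemma 1:** For each $x^*\in X^*$ there is $z^*\in Z$ whose models $v_{ij}$ all equal $x^*$. Conversely, the models of any $z\in Z$ all equal one point of $X^*$.

*Proof:* Take $g_i$ from (2). Set $\lambda_i=g_i-\frac1m\sum_jg_j$ and $t_i=\langle\lambda_i,x^*\rangle$. For $y\in X$,

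$$F_i(y)-F_i(x^*)\ge\langle g_i,y-x^*\rangle\ge\langle\lambda_i,y\rangle-t_i,$$

which gives the inequality in (10) under every rule. Both families sum to zero, so flows on a spanning tree realize them. On a tree link $\{i,j\}$, let $(\phi_{ij},\psi_{ij})$ be the sum of $(\lambda_u,t_u)$ over the side containing $i$. Put zero flow on the other links.

Conversely, let $z\in Z$. By connectivity, all models equal one $x\in X$. Summing (10) gives $\sum_i\Phi_i(x,y)\le0$ for all $y\in X$. Hence $g=\sum_i\tilde\nabla F_i(y)$ satisfies $\langle g,x-y\rangle\le0$.

We finish with Minty's classical argument. Take $y=x+\theta(u-x)$ with $u\in X$ and $0<\theta<1$. Then $\langle g,u-x\rangle\ge0$, so

$$F(u)\ge F(y)+(1-\theta)\langle g,u-x\rangle\ge F(y).$$

Letting $\theta\to0$ gives $F(u)\ge F(x)$. ∎

Let $s_k$ be the depth of the cut selected at iteration $k$. Set $e_k=b_{i_k}(z_{k-1})^2+s_k^2$ if the update is applied, and $e_k=0$ otherwise.

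**Lemma 2:** For every $z'\in Z_{i_k}$,

$$\|z_k-z'\|^2\le\|z_{k-1}-z'\|^2-e_k,\qquad\|z_k-z_{k-1}\|\le\sqrt{2e_k}.\tag{11}$$

*Proof:* Only an applied update needs consideration. Write $i=i_k$, and let $x^i,\lambda_i,t_i$ denote values at $z_{k-1}$.

Let $U_i$ be the closed convex set of states whose models on the links of $i$ equal a common point of $X$. It contains $Z_i$. The projection $\tilde z$ of $z_{k-1}$ onto $U_i$ replaces these models by $x^i$, and moves the state by $b_i(z_{k-1})$.

Next consider the affine function

$$\ell(z')=h+\Big\langle g,\frac1{d_i}\sum_{j\in\mathcal N_i}v'_{ij}-x^i\Big\rangle+\langle y,\lambda_i(z')-\lambda_i\rangle-(t_i(z')-t_i).$$

We have $\ell(\tilde z)=h$. The gradient of $\ell$ is $(g/d_i,y,-1)$ on each link of $i$, oriented away from $i$, and zero elsewhere. Its norm is $\nu$. By (7) and (9), $z_k=\tilde z-\gamma\nabla\ell$. This is the projection of $\tilde z$ onto $\{\ell\le0\}$, and it moves the state by $s_k$.

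Let $z'\in Z_i$ and $x'=x^i(z')$. The quantity $\ell(z')-\langle\lambda_i(z'),y\rangle+t_i(z')$ equals $\langle g,x'-y\rangle$ for the cut (4). For the cut (5) it equals $F_i(x^i)+\langle g,x'-x^i\rangle-F_i(y)$. In both cases it is at most $\Phi_i(x',y)$, so $\ell(z')\le0$.

A projection onto a convex set reduces the squared distance to each point of the set by at least the squared length of the move. Applying this twice proves the first inequality. The triangle inequality proves the second. ∎

Fix $z^*$ as constructed in Lemma 1, using the minimizer of Assumption 3 when that assumption is made. Let $D=\|z^*\|$. Lemma 2 gives, on every sample path,

$$\|z_k-z^*\|\le D,\qquad\sum_ke_k\le D^2.\tag{12}$$

Let $h_i(z,y)$ and $s_i(z,y)$ be the violation and depth of node $i$'s cut at state $z$ and test point $y$. Define the residual

$$\Lambda_i(z)=b_i(z)^2+\mathbb E_\xi\Big[s_i\big(z,P_X[x^i(z)+\xi]\big)^2\Big].$$

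**Lemma 3:** If $z^l\to\bar z$ and $\Lambda_i(z^l)\to0$, then $\bar z\in Z_i$.

*Proof:* Continuity gives $b_i(\bar z)=0$. With $\varphi$ the standard Gaussian density,

$$\int\varphi\big(u-x^i(z^l)\big)\,s_i(z^l,P_Xu)^2\,du\to0.$$

For fixed $u$, the violation converges to $h_i(\bar z,P_Xu)$, the normalizer $\nu$ stays bounded, and the density has a positive limit. Fatou's lemma gives $h_i(\bar z,P_Xu)\le0$ for almost every $u$. Since $P_X$ is continuous and onto $X$, we have $h_i(\bar z,y)\le0$ on a dense subset of $X$. Under Rules B and C, continuity in $y$ finishes the proof.

Under Rule A, write $\bar x,\bar\lambda,\bar t$ for the values of node $i$ at $\bar z$. By local boundedness and closedness of $\partial F_i$, every $y'\in X$ has some $g'\in\partial F_i(y')$ with

$$\langle g',\bar x-y'\rangle+\langle\bar\lambda,y'\rangle\le\bar t.$$

Given $y\in X$ and any $g\in\partial F_i(y)$, apply this at $y'=y+\theta(\bar x-y)$ with $0<\theta<1$. Monotonicity gives $\langle g'-g,\bar x-y\rangle\ge0$. Therefore

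$$(1-\theta)\langle g,\bar x-y\rangle+\langle\bar\lambda,y'\rangle\le\bar t.$$

Letting $\theta\to0$ yields (10). ∎

The next lemma is the unrestricted-order argument of [21], [22], in the form we need.

**Lemma 4:** Let $Y_1,\dots,Y_J$ be subsets of a Euclidean space with a common point. Let $(c_k)$ take each value in $\{1,\dots,J\}$ infinitely often. Suppose that a sequence $(z_k)$ has these properties:

1) $\|z_k-z\|\le\|z_{k-1}-z\|$ for all $z\in Y_{c_k}$.

2) If $z_{k-1}\to\bar z$ along a subsequence on which $c_k=c$, then $\bar z\in Y_c$.

Then $z_k$ converges to a point of $\bigcap_cY_c$.

*Proof:* By 1), the sequence is bounded, so $z_{k_l}\to\bar z$ along some subsequence. Suppose that $I=\{c:\bar z\notin Y_c\}$ is nonempty. Let $k'_l$ be the first index after $k_l$ with $c_{k'_l}\in I$. All intermediate steps use sets containing $\bar z$, so

$$\|z_{k'_l-1}-\bar z\|\le\|z_{k_l}-\bar z\|\to0.$$

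Some $c\in I$ occurs infinitely often among the $c_{k'_l}$, which contradicts 2). Hence $\bar z$ lies in every set. By 1), $\|z_k-\bar z\|$ is then nonincreasing, and so it tends to zero. ∎

For the rates, let $G$ bound the norms of all subgradients of all $F_i$ on $\{x\in X:\|x\|\le R+D\}$. This bound always exists, and the algorithm does not use it. Define

$$L=G+\sqrt m\,(R+1),\qquad M=LD+3R\,(G+2\sqrt m\,D),$$

$$a_i(z)=F_i(x^i(z))-F_i(x^*)+\langle\lambda_i(z),x^*\rangle-t_i(z).$$

**Lemma 5:** Let Assumption 3 hold, and use Rule B or C. If $\|z-z^*\|\le D$, then for every node $j$,

$$F(x^j(z))-F^*\le\sum_ia_i(z)+\sqrt2\,m^{3/2}G\Big(\sum_ib_i(z)^2\Big)^{1/2}.\tag{13}$$

If $T$ is the set of the first $N$ regular ticks of node $i$, then

$$\sum_{k\in T}a_i(z_{k-1})\le M\sqrt N.\tag{14}$$

*Proof:* On this ball of states, $\|x^i(z)-x^*\|\le D$ and $\|\lambda_i(z)\|\le2\sqrt m\,D$. The multipliers and budgets sum to zero, so $\sum_ia_i=\sum_iF_i(x^i)-F^*$.

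Along a simple path from $i$ to $j$, the distance $\|x^i-x^j\|$ is at most a sum of fewer than $2m$ distinct terms of the form $\|x^u-v_{uu'}\|$. It is therefore at most $\sqrt{2m}\,(\sum_ub_u^2)^{1/2}$. The $G$-Lipschitz continuity of each $F_i$ gives (13).

At a tick $k\in T$, let $w_k$ be the tracker before its move and let $q_k$ be the vector in (8). The tracker's cut has $\nu\le L$ and depth at most $s_k$. By convexity of $F_i-\langle\lambda_i,\cdot\rangle$,

$$a_i(z_{k-1})\le h_i(z_{k-1},w_k)+\langle q_k,w_k-x^*\rangle\le Ls_k+\langle q_k,w_k-x^*\rangle.$$

By (12), $\sum_{k\in T}s_k\le D\sqrt N$.

For the last term we use the standard regret estimate for adaptive online gradient descent [25]. Let $Q_k$ be the accumulator after tick $k$, let $\eta_k=R/\sqrt{Q_k}$, and let $w_k^+$ be the new tracker. Ticks with $Q_k=0$ contribute nothing. At the others,

$$\langle q_k,w_k-x^*\rangle\le\frac{\|w_k-x^*\|^2-\|w_k^+-x^*\|^2}{2\eta_k}+\frac{\eta_k}2\|q_k\|^2.$$

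Let $Q$ be the final accumulator. Since $\eta_k$ is nonincreasing and $X_R$ has diameter at most $2R$, the first terms sum to at most $2R\sqrt Q$. Since $\sum_k\|q_k\|^2/\sqrt{Q_k}\le2\sqrt Q$, the second terms sum to at most $R\sqrt Q$. Finally, $\sqrt Q\le(G+2\sqrt m\,D)\sqrt N$. This proves (14). ∎

### A. ALMOST SURE CONVERGENCE

**Theorem 6:** Let Assumptions 1 and 2 hold. Use Rule A, or Rule B or C with any $R>0$. Then almost surely there is $x^\infty\in X^*$ such that $x_k^i\to x^\infty$ for every node $i$. Under Rules B and C, also $\hat x_k^i\to x^\infty$.

*Proof:* See APPENDIX A. ∎

**Remark 2:** Theorem 6 has the conclusion of [1, Theorem 8] without restrictions a)–c) of Section I. Under Rule A it uses the same subgradient oracle, and the subgradients may grow arbitrarily fast.

### B. CONVERGENCE RATES

**Theorem 7:** Let Assumptions 1–3 hold and use Rule B. Suppose that each $i_k$ is independent of the past, with $\Pr(i_k=i)=p_i\ge p>0$. Then for every node $j$ and every $k\ge1$,

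$$\mathbb E\,F(\hat x_k^j)-F^*\le\frac{16\,m^{3/2}(1+G+R)(D+R)}{\sqrt{pk}}.\tag{15}$$

*Proof:* See APPENDIX B. ∎

**Theorem 8:** Let Assumption 3 hold and use Rule C. There is a constant $K$, depending only on $m,G,R,D$, with the following property. For every wake-up order and every realization of the probes, if $S\ge1$ sweeps are complete at iteration $k$, then

$$F(\hat x_k^j)-F^*\le K/\sqrt S\qquad\text{for every node }j.\tag{16}$$

*Proof:* See APPENDIX C. ∎

Under the clocks of Theorem 7, the sweep lengths are i.i.d. with finite mean. Theorem 8 then gives an almost sure rate $O(k^{-1/2})$ for Rule C.

**Remark 3:** Suppose that the nodes know a bound $G$ on all subgradients over $X$. They can then rescale $x$ and the objectives so that $G=R=1$. In Lemma 1 we have $\|\lambda_i\|\le2$ and $|t_i|\le2$. Summing over the smaller side of a tree link bounds each flow by $m$, so $D^2\le2m^3$. In the original units, the bound (15) is at most $100\,m^3GR/\sqrt{pk}$, and (16) becomes $K(m)\,GR/\sqrt S$. Neither depends on the dimension.

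The exponent is optimal for this oracle budget. In sufficiently high dimension, any randomized method needs $\Omega(G^2R^2/\epsilon^2)$ value and subgradient queries, in the worst case, to minimize a convex $G$-Lipschitz function on a ball of radius $R$ to accuracy $\epsilon$ [26]. Our rules query at most three points per tick. Taking all $F_i$ equal, and a cyclic order for Theorem 8, shows that the exponent $1/2$ cannot be increased. We do not claim that the dependence on the network is optimal.

### C. UNBOUNDED DELAYS

A point-to-point version also tolerates delays. Give each link three copies of its triple, all initially zero. Each endpoint holds one private copy, and the third travels back and forth in a packet.

A waking node computes $x^i,\lambda_i,t_i$ from its private copies and updates only those copies. When a packet arrives, the receiver replaces the packet's copy and its own copy by their mean, and returns the packet. Nodes continue to update while packets are in transit.

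**Corollary 9:** Let Assumption 1 hold and use Rule A or B. Suppose that ticks and arrivals form a sequence in which every node ticks, and every packet arrives at each end, infinitely often. Suppose also that each Gaussian is independent of everything preceding its draw. Then all estimates converge almost surely to a common minimizer.

*Proof:* See APPENDIX A. ∎

## VII. CASE STUDY

We check the assumptions on the applications of [1]. We report no numerical experiments.

Regularized seismic tomography and regularized logistic regression are posed on $X=\mathbb R^n$. Both have the form $F(x)=H(x)+\beta\|x\|^2$, with $H\ge0$ convex and $\beta>0$. Their domains and gradients are unbounded, so [1, Theorem 8] does not cover them as posed. A minimizer exists, and Theorem 6 applies. Since $\beta\|x^*\|^2\le F(0)$, Theorems 7 and 8 apply with any positive $R\ge\sqrt{F(0)/\beta}$.

Ordinary least squares always has a minimizer, but its solution set is unbounded when the matrix lacks full column rank. Theorem 6 shows that the nodes still settle on one common solution.

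## VIII. CONCLUSION

Distributing the duality gap over the links turns decentralized convex optimization into a feasibility problem whose projections each take one broadcast. With exact subgradients on a connected undirected network, the resulting method converges almost surely under every fair, nonanticipating order whenever a minimizer exists. Given function values and a radius bound, its variants also attain the optimal dimension-free order for running averages. We have not proved a rate for Rule A or for the unaveraged estimates, and the analysis does not cover noisy subgradients or directed links.

## APPENDIX A
## PROOF OF THEOREM 6 AND COROLLARY 9

*Proof of Theorem 6:* Let $\Omega_k$ be the $\sigma$-algebra generated by $i_1,\dots,i_k,\xi_1,\dots,\xi_{k-1}$. By (12),

$$\mathbb E\sum_k\mathbb E[e_k\mid\Omega_k]\le D^2.$$

Hence $\mathbb E[e_k\mid\Omega_k]\to0$ almost surely.

Set $\varepsilon_k=0$ under Rules A and B. Under Rule C, set $\varepsilon_k=1/\max\{1,r_{i_k}\}$, using the round number before the tick. In all cases $\varepsilon_k$ is $\Omega_k$-measurable and

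$$e_k\ge b_{i_k}(z_{k-1})^2+s_k^2-\varepsilon_k.$$

Under Rule C, a tick by a node with the smallest round number is regular. Every sweep therefore raises $\min_ir_i$ by at least one. Assumption 2 gives infinitely many sweeps, so $\varepsilon_k\to0$ almost surely.

The selected cut is at least as deep as the probe's cut, and $\xi_k$ is independent of $\Omega_k$. Thus, almost surely,

$$\Lambda_{i_k}(z_{k-1})\le\mathbb E[e_k\mid\Omega_k]+\varepsilon_k\to0.\tag{17}$$

Fix a sample path on which (17) holds and every node ticks infinitely often. Apply Lemma 4 with $Y_i=Z_i$ and $c_k=i_k$. The sets have a common point by Lemma 1. Property 1) is Lemma 2, and property 2) follows from (17) and Lemma 3.

Hence $z_k\to\bar z\in Z$. By Lemma 1, all models of $\bar z$ equal some $x^\infty\in X^*$. Continuity of (3) gives $x_k^i\to x^\infty$. Under Rules B and C every node has infinitely many regular ticks, so the running averages have the same limit. ∎

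*Proof of Corollary 9:* Let the state consist of all three copies of every triple. Define $Z_i$ by (10) on the private copies of node $i$. For each end of each link, add the subspace on which the packet's copy equals that end's copy. In the intersection of all these sets the three copies agree. By Lemma 1, the intersection is nonempty and the models of each of its points equal one minimizer.

A tick satisfies Lemma 2. An arrival is the orthogonal projection onto the corresponding subspace, so it satisfies (11) with $e_k$ equal to the squared distance to that subspace. Thus $\sum_ke_k$ is bounded by a constant, and property 1) of Lemma 4 holds.

For ticks, property 2) follows from (17) and Lemma 3 as before. For arrivals, it follows from $e_k\to0$ and closedness of the subspace. Lemma 4 completes the proof. ∎

## APPENDIX B
## PROOF OF THEOREM 7

*Proof:* Let $N_i$ be the number of ticks of node $i$ up to iteration $k$. Since $i_l$ is independent of $z_{l-1}$, inequality (14) and Jensen's inequality give

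$$p_i\,\mathbb E\sum_{l=1}^ka_i(z_{l-1})=\mathbb E\sum_{l\le k:\ i_l=i}a_i(z_{l-1})\le M\,\mathbb E\sqrt{N_i}\le M\sqrt{p_ik}.$$

The same independence and (12) give

$$p\,\mathbb E\sum_{l=1}^k\sum_ib_i(z_{l-1})^2\le D^2.$$

Put $\delta_l=F(x^j(z_{l-1}))-F^*\ge0$. Summing (13) and using the Cauchy–Schwarz inequality, we obtain

$$\mathbb E\sum_{l=1}^k\delta_l\le m\big(M+\sqrt{2m}\,GD\big)\sqrt{k/p}.\tag{18}$$

On the event $N_j\ge p_jk/2$, convexity gives

$$F(\hat x_k^j)-F^*\le\frac2{p_jk}\sum_{l\le k:\ i_l=j}\delta_l.$$

The right side is nonnegative and has expectation $\frac2k\,\mathbb E\sum_l\delta_l$.

By Chebyshev's inequality, the complementary event has probability at most $\min\{1,4/(pk)\}\le2/\sqrt{pk}$. On that event the error is at most $mGD$, because $\|\hat x_k^j-x^*\|\le D$. Combining the two cases with (18),

$$\mathbb E\,F(\hat x_k^j)-F^*\le\frac{2m\big(M+\sqrt{2m}\,GD\big)+2mGD}{\sqrt{pk}}.$$

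The definitions give $M+\sqrt{2m}\,GD\le7\sqrt m\,(1+G+R)(D+R)$, and (15) follows. ∎

## APPENDIX C
## PROOF OF THEOREM 8

*Proof:* The round numbers of neighbors differ by at most one, so any two round numbers differ by less than $m$. As shown in Appendix A, every sweep raises their minimum. Node $j$ has therefore made $N\ge S$ regular ticks by iteration $k$.

For the analysis, continue the run in cyclic order, with arbitrary probes, until every node has made $N$ regular ticks. This does not change $\hat x_k^j$. Let $z^{i,r}$ be the state just before the $r$-th regular tick of node $i$. Let $k^*$ be the iteration at which the last node makes its $N$-th regular tick.

We first bound the length of the trajectory. Up to $k^*$, all round numbers are at most $N+m-1\le mN$, so there are at most $m^2N$ regular ticks. Every other applied update has $e_l\ge1/(mN)$, so by (12) there are at most $mND^2$ of them. By (11), (12) and the Cauchy–Schwarz inequality,

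$$\sum_{l\le k^*}\|z_l-z_{l-1}\|\le P\sqrt N,\qquad P:=D\sqrt{2m(m+D^2)}.$$

The step of iteration $l$ lies between $z^{i,r}$ and $z^{j,r}$ only if, after that iteration, one of $r_i,r_j$ is at least $r$ and the other is smaller than $r$. For fixed $l$, this holds for fewer than $m$ values of $r$. Hence

$$\sum_{r=1}^N\|z^{i,r}-z^{j,r}\|\le mP\sqrt N.\tag{19}$$

Let $B=\sqrt2\,m^{3/2}G$ and $f_i=a_i+Bb_i$. Inequality (13) implies $F(x^j(z))-F^*\le\sum_if_i(z)$.

The map $x^i$ is $1$-Lipschitz, and $\lambda_i,t_i$ are $\sqrt m$-Lipschitz. Thus $a_i$ is $L$-Lipschitz on the ball $\|z-z^*\|\le D$. The function $b_i$ is the distance to $U_i$, so it is $1$-Lipschitz.

Updates at regular ticks are always applied, so (12) gives $\sum_{r\le N}b_i(z^{i,r})\le D\sqrt N$. Together with (14) and (19), this yields

$$\sum_{r=1}^Nf_i(z^{j,r})\le\sum_{r=1}^Nf_i(z^{i,r})+(L+B)\,mP\sqrt N\le\big(M+BD+(L+B)\,mP\big)\sqrt N.$$

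Sum over $i$, divide by $N$, and use convexity of $F$. Since $N\ge S$, inequality (16) holds with

$$K=m\big(M+BD+(L+B)\,mP\big).\qquad∎$$
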